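# Sharp Error Rates for Shape-Preserving Value Function Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy shape preservation guarantees in value function iteration with one continuous state and a uniform mesh of size $h$. Let $H=1/(1-\beta)$, where $\beta$ is the discount factor. If the iterates have the shape of order $k$ (increasing, concave, prudent, and so on) and the true value function has a bounded $k$th derivative, the eventual error is $O((Hh)^k)$ once $Hh$ is small. For large $H$, every local scheme that reproduces polynomials of degree $\max(k,2)$ has an error of at least this order on a suitable mesh-dependent problem. For $k\ge2$, the best order that any interpolation scheme can guarantee is $(\sqrt H\,h)^k$, and it is attained without preserving shape. For each $\beta\ge1/2$ we also construct one concave problem, with lotteries and a quadratic value function, on which Schumaker's Hermite spline errs on every fine mesh by at least nearly $\beta/(1-\beta)$ times the worst-case error of linear interpolation.

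Value function iteration with a continuous state interpolates the value function at every step. If the interpolation is nonexpansive, the iteration is a contraction, and its error is at most $H$ times the error made in interpolating the true value function; see Gordon (1995), Tsitsiklis and Van Roy (1996), and Stachurski (2008). For linear interpolation this gives $O(Hh^2)$, as in Santos and Vigo-Aguiar (1998). Higher-order schemes are expansive and can diverge.

Judd and Solnick (1994) proposed the shape-preserving splines of Schumaker (1983) as a remedy. They trapped increasing iterates between two step-function iterations, which bounds the eventual error by $O(Hh)$. They also gave second-order bounds for concave problems, but those involve the curvature of the computed iterates. Cai and Judd (2013, 2015) developed the approach further, with strong numerical results. Related convergence theory assumes that the approximation preserves order, contracts, or is close to a monotone scheme (Fukushima and Waki, 2013; Yee, 2018; Bokanowski et al., 2015).

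We ask what follows from shape preservation alone when only the true value function is known to be smooth. There are three general answers, valid on sufficiently fine meshes.

* Preserving the shape of order $k$ guarantees an error $O((Hh)^k)$ (Theorem 4). Thus concavity improves the Judd–Solnick rate to second order, for every scheme that preserves it.
* For large $H$, no local scheme that reproduces polynomials of degree $\max(k,2)$ has a better guarantee (Theorem 6).
* For $k\ge2$ and $H\ge6$, the best guarantee over all schemes, including nonlinear ones that use slopes, has order $(\sqrt H\,h)^k$. Knowing that the problem is increasing and concave does not improve it (Theorem 7).

The lower bounds in Theorems 6 and 7 use problems that depend on the mesh. We therefore also give three examples that do not. The first two are deterministic and have polynomial payoffs. They show that the rate $Hh$ is attained by Schumaker's spline with estimated slopes when $\beta>12/13$, and that $(Hh)^2$ is attained by interpolation with tangents on meshes with an odd number of cells. The third shows that $(Hh)^2$ is attained by Schumaker's spline with exact slopes.

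Sections 1 and 2 describe the problems. Section 3 proves the general bounds, and Section 4 treats the examples.

## 1. Dynamic Programming Problems and Their Shapes

The state $x$ lies in $[0,1]$. A problem consists of control sets $D(x)$, a bounded payoff $v(u,x)$, a law for the next state $x^+$, and a discount factor $\beta\in(0,1)$. Its Bellman operator is
$$(TV)(x)=\sup_{u\in D(x)}\ v(u,x)+\beta E\{V(x^+)\mid x,u\}.$$
This is a $\beta$-contraction in the supremum norm $\|\cdot\|$, and its fixed point is the value function $V^*$.

A function $f$ has the *shape of order $k$* if its divided differences satisfy
$$(-1)^{k-1}f[z_0,\dots,z_k]\ge0$$
at all distinct points. When $f^{(k-1)}$ is Lipschitz, this means $(-1)^{k-1}f^{(k)}\ge0$ almost everywhere. Orders one, two and three are monotonicity, concavity and prudence (convex marginal value). We write $\mathcal K_k$ for the bounded functions that have the shapes of all orders $1,\dots,k$.

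To build a problem with a prescribed value function $W$, we use payoffs of the form $W(x)-\beta E\,W(x^+)$ less a nonnegative cost. This device is familiar from Boldrin and Montrucchio (1986).

## 2. Three Test Problems

For a trial function $V$, write $\Delta=V-V^*$ and
$$t(V)=\sup\Delta-\Delta(1).$$

**A linear problem.** The controller chooses $x^+=y\in[0,\min(3x,1)]$ and receives $x-\beta y$. Then $V^*(x)=x$ and
$$(TV)(x)=x+\beta\sup_{y\le \min(3x,1)}\Delta(y).\tag{1}$$
Every $TV$ is increasing.

**A linear-quadratic problem.** Here we shift the state space to $[-\frac12,\frac12]$. The controller chooses any $x^+=y$ and receives
$$-\frac p2(x-\beta y)^2-\frac q2x^2,\qquad 0<p<H,\qquad q=\frac{1-p/H}{1+\beta p}.\tag{2}$$
The payoff is strictly concave. Substitution shows that $V^*(x)=-x^2/2$, with optimal policy $y=px/(1+\beta p)$.

**A problem with lotteries.** Let $Z\subset[0,\frac12]$ be closed and let $V^*(x)=2x-x^2/2$. The controller first buys a lottery $z\in[0,1]$ with mean at most $x$. If $z\in Z$, the controller may choose any next state; otherwise $x^+=1$. The payoff is the expectation of $V^*(z)-\beta V^*(x^+)$. As in Phelan and Townsend (1991), the lottery makes the problem concave. Indeed,
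$$TV=\beta\Delta(1)+\Psi_s,\qquad s=\beta\,t(V),\tag{3}$$
where $\Psi_s$ is the least increasing concave majorant of $V^*+s\mathbf 1_Z$. Hence $TV^*=V^*$, and every $TV$ belongs to $\mathcal K_2$.

## 3. Approximation Methods and Their Error Bounds

**3.1. Interpolation Schemes.** The nodes are $x_i=ih$, $i=0,\dots,N$, with $h=1/N$. The intervals $[x_i,x_{i+1}]$ are called cells.

**Definition 1.** *A scheme is a map $S$ from functions to bounded functions such that $Sf=f$ at the nodes, $S(f+c)=Sf+c$ for constants $c$, and $Sf=Sg$ whenever $f$ and $g$ coincide near every node.*

A scheme may be nonlinear and nonlocal, and it may use any derivatives at the nodes. It need only be defined on functions with the shapes under discussion. Value function iteration starts from a bounded $V_0$ and computes $V_{n+1}=STV_n$. We put $\Delta_n=V_n-V^*$ and call $\limsup_n\|\Delta_n\|$ the *eventual error*.

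**Linear interpolation.** This scheme, denoted $L$, is nonexpansive. Therefore $\|\Delta_{n+1}\|\le\beta\|\Delta_n\|+\|LV^*-V^*\|$, and on every problem with $|V^{*\prime\prime}|\le M$,
$$\limsup_n\|\Delta_n\|\le MHh^2/8.\tag{4}$$

**Tangent interpolation.** For concave $f$, this scheme takes the minimum of the tangent lines at the nodes. It preserves concavity.

**Schumaker's spline.** On the cell $[x_i,x_{i+1}]$, let $\delta_i$ be the slope of the chord and let $s_i,s_{i+1}$ be the slopes assigned to the endpoints. Put
$$a=s_i-\delta_i,\qquad b=\delta_i-s_{i+1}.$$
The spline is $C^1$ and piecewise quadratic, with one knot at $x_i+\xi h$, $0<\xi<1$. Its derivative minus $\delta_i$ is piecewise linear, and takes the values
$$a,\qquad (1-\xi)b-\xi a,\qquad -b\tag{5}$$
at the left endpoint, the knot and the right endpoint. Judd and Solnick take $\xi$ to be the midpoint of the range that preserves monotonicity and, when $ab>0$, curvature. If that range is empty, we allow any knot.

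The *Hermite* version uses $s_i=f'(x_i)$. For strictly increasing data, the *Lagrange* version uses the estimates
$$s_i=\frac{c_{i-1}\delta_{i-1}+c_i\delta_i}{c_{i-1}+c_i},\qquad c_i=\sqrt{1+\delta_i^2},$$
with $s_0=(3\delta_0-s_1)/2$ and $s_N=(3\delta_{N-1}-s_{N-1})/2$.

**Lemma 2.** *(i) For any knot, the spline exceeds the chord at the midpoint of the cell by at least $h\min(a,b)/4$.*

*(ii) If $\delta_i=1$, $a>0$ and $b=0$, the spline with the Judd–Solnick knot exceeds the chord somewhere by at least $h\min(a,1)/6$.*

**Proof.** (i) By symmetry assume $\xi\ge\frac12$. Integrating (5) gives the excess
$$h\,\frac{(3\xi-1)a+(1-\xi)b}{8\xi}.$$
The coefficients of $a$ and $b$ are nonnegative and sum to $h/4$.

(ii) The spline is increasing exactly when $\xi a\le1$, so $\xi=\frac12\min(1,1/a)$. By (5), the largest excess is $a\xi h/(2+2\xi)\ge a\xi h/3$. ■

**3.2. The Accuracy Implied by Shape.** Judd and Solnick use the fact that an increasing function lies between its values at the ends of a cell. We apply this fact to a divided difference of the error. The result is a one-sided inequality of Landau–Kolmogorov type; compare Hörmander (1954).

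**Lemma 3.** *For each $k\ge1$ there is $C_k\ge1$ with the following property. Let $\Delta$ be bounded, with $(-1)^{k-1}\Delta[z_0,\dots,z_k]\ge-M$ at all distinct points, where $M\ge0$. If $h\le\ell\le1/(2k)$, then*
$$\|\Delta\|\le\max_i|\Delta(x_i)|+C_k\frac h\ell\|\Delta\|+C_kMh\ell^{k-1}.$$

**Proof.** Fix a cell $I$. On one side of $I$ there is room for points $z_1,\dots,z_{k-1}$, with $z_j$ at distance $j\ell$ from $I$. Let $P$ be the polynomial of degree at most $k-2$ that interpolates $\Delta$ at these points. For $x\in I$ put
$$\pi(x)=\prod_j|x-z_j|,\qquad G(x)=\frac{\Delta(x)-P(x)}{\pi(x)}.$$
When $k=1$, take $P=0$ and $\pi=1$.

Up to a fixed sign, $G(x)$ equals $\Delta[x,z_1,\dots,z_{k-1}]$. Its difference quotients are therefore, up to that sign, divided differences of $\Delta$ of order $k$. So one of the functions $Mx\pm G(x)$ is nondecreasing on $I$. In either case, each $y\in I$ has an endpoint $x$ of $I$ with $G(y)\le G(x)+Mh$. Multiplying by $\pi(y)$ gives
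$$\Delta(y)\le\Delta(x)+[P(y)-P(x)]+\Big(\frac{\pi(y)}{\pi(x)}-1\Big)[\Delta(x)-P(x)]+Mh\,\pi(y).$$

The Lagrange formula, rescaled by $\ell$, gives $|P|+\ell|P'|\le C\|\Delta\|$ on $I$, with $C$ depending only on $k$. Also
$$\pi(y)\le k!\,\ell^{k-1},\qquad \Big|\frac{\pi(y)}{\pi(x)}-1\Big|\le\Big(1+\frac h\ell\Big)^{k-1}-1\le2^k\frac h\ell.$$
This proves the required upper bound on $\Delta(y)$. The other endpoint $x'$ satisfies $G(y)\ge G(x')-Mh$, and the same calculation gives the lower bound. ■

**Theorem 4.** *Suppose $|V^{*(k)}|\le M$ and every iterate $V_n$, $n\ge1$, has the shape of order $k$. If $N\ge4kC_kH$, then*
$$\limsup_n\|V_n-V^*\|\le M(2C_kHh)^k.$$

**Proof.** The divided differences of $V^*$ of order $k$ are at most $M$ in absolute value, so Lemma 3 applies to $\Delta_n$. At the nodes, $|\Delta_n|=|TV_{n-1}-TV^*|\le\beta\|\Delta_{n-1}\|$. Taking $\ell=2C_kHh$ gives
$$\Big(1-\frac1{2H}\Big)\|\Delta_n\|\le\Big(1-\frac1H\Big)\|\Delta_{n-1}\|+\frac{M\ell^k}{2H}.$$
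Hence $\limsup_n\|\Delta_n\|\le M\ell^k$. ■

The shape hypothesis holds whenever $V_0$ has the shape and both $T$ and $S$ preserve it. No continuity of $S$ and no smoothness of the payoff are needed. For $k=1$ the argument is that of Judd and Solnick, and gives the bound $MHh$ directly.

**3.3. Sharpness for Local Schemes.** Gordon (1995) showed that a suitably chosen problem can exploit an approximation that exaggerates differences. The next lemma does this while prescribing both the value function and the shapes that $T$ preserves.

**Lemma 5.** *Let $W$ be continuous and increasing. Let $f=W+\varphi$, where $\varphi\ge0$ is continuous, $\varphi(1)=0$ and $\tau=\max\varphi>0$. Suppose that*
$$\beta\,(W(1)-W(0))\ge\tau\qquad\text{and}\qquad\beta\sup(Sf-W)\ge\tau.$$
*Then there is a problem with $V^*=W$ in which every $TV$ is a constant plus a convex combination of $W$ and $f$. On this problem, the iteration from $V_0=0$ has $\|\Delta_n\|\ge\tau/2$ for all $n$.*

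**Proof.** The controller names a destination $y\in[0,1]$ and decides whether to insure the move. An insured move costs $\tau-\varphi(x)$ and reaches $y$. An uninsured move is free; it reaches $y$ with probability $\varphi(x)/\tau$ and ends at $1$ otherwise. The payoff is $W(x)-\beta E\,W(x^+)$ less the cost. With $\Delta=V-W$,
$$TV=W+\beta\sup\Delta-\theta(\tau-\varphi),\qquad\theta=\min\{1,\beta\,t(V)/\tau\}.$$
This has the stated form, and $TW=W$.

The first hypothesis says that $\beta\,t(V_0)\ge\tau$. If $\beta\,t(V_n)\ge\tau$, then $TV_n$ is $f$ plus a constant, so $V_{n+1}$ is $Sf$ plus a constant. Since $(Sf)(1)=W(1)$, the second hypothesis gives $\beta\,t(V_{n+1})\ge\tau$. Finally, $2\|\Delta_n\|\ge t(V_n)\ge\tau$. ■

Fix integers $k,R\ge1$, and let $d=\max(k,2)$. Call $S$ *locally exact* if $Sf=P$ on $[x_0,x_1]$ whenever $f\in\mathcal K_k$ coincides near $x_0,\dots,x_R$ with a polynomial $P$ of degree at most $d$ that has the same shapes on $[0,x_R]$. For $k\le2$, the Hermite version of Schumaker's spline is locally exact with $R=1$.

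**Theorem 6.** *There are $c,C>0$, depending only on $k$ and $R$, such that the following holds whenever $H\ge C$ and $N\ge CH$. There is a problem in which every $TV$ lies in $\mathcal K_k$ and $V^*$ is a polynomial with $|V^{*(k)}|=1$, and on which every locally exact scheme started at $V_0=0$ has*
$$\|V_n-V^*\|\ge c(Hh)^k\quad\text{for all }n.$$

**Proof.** We first fix some functions that depend only on $k$ and $R$. Let $W(x)=-(2-x)^k/k!$, so that $(-1)^{j-1}W^{(j)}\ge1/k!$ for $1\le j\le k$. Let $\chi$ be smooth and nonincreasing on $[0,\infty)$, equal to $1-u$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. With $\rho=R+1$, let
$$\omega(u)=-A\,(1-u/\rho)_+^d,$$
where $A>0$ is chosen so that $\omega'(\frac12)=1$.

The function $\omega$ has the shapes of orders $1,\dots,k$, and its derivatives of these orders do not vanish on $[0,1]$. Choose a smooth $\zeta\ge0$, supported in $(0,1)$ and positive at $\frac12$, so small that $\omega-\zeta$ keeps these shapes. On $[0,\rho]$, the function $\omega(u)-u$ has its only maximum at $\frac12$. Hence
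$$\gamma=\max_{[0,\rho]}(\omega(u)-u)-\max_{[0,\rho]}(\omega(u)-\zeta(u)-u)>0.$$

Now put
$$\ell=\frac{\gamma Hh}2,\qquad\tau_0=\frac{\ell^k}{k!\max_{j\le k}\|\chi^{(j)}\|},\qquad B=\frac{\tau_0h}\ell,$$
and define
$$g(x)=W(x)+\tau_0\chi(x/\ell)+B\omega(x/h),\qquad f(x)=g(x)-B\zeta(x/h).$$
If $C$ is large, then $\beta\ge\frac12$, $\ell\le\frac12$, and
$$\frac h\ell\max_{[0,\rho]}(u-\omega(u)+\zeta(u))\le\frac12.\tag{6}$$
The derivatives of $\tau_0\chi(x/\ell)$ of orders $1,\dots,k$ are at most $1/k!$ in absolute value. Therefore $f,g\in\mathcal K_k$.

By (6), $\rho h\le\ell/2$. So on $[0,\rho h]$ we have
$$g-W=\tau_0+B(\omega(u)-u),\qquad u=x/h,$$
and $g$ is a polynomial of degree $d$ there. Beyond $\rho h$, both $g-W$ and $\varphi=f-W$ equal the nonincreasing function $\tau_0\chi(x/\ell)$. Together with (6), this gives
$$\varphi\ge0,\qquad\varphi(1)=0,\qquad\tau:=\max\varphi\in[\tau_0/2,\tau_0],\qquad(g-W)(h/2)=\tau+\gamma B.$$

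Since $f=g$ near every node, local exactness gives $Sf=g$ on the first cell. As $\gamma B=2\tau_0/H$,
$$\beta\sup(Sf-W)\ge\beta\tau+2\beta\tau_0/H\ge\tau.$$
Also $\beta(W(1)-W(0))\ge1/(2\,k!)\ge\tau$. Lemma 5 now gives $\|\Delta_n\|\ge\tau_0/4$, on a problem that does not depend on $S$. ■

**3.4. The Best Possible Scheme.** We now drop locality and exactness, and ask for the best guarantee that any scheme can offer.

**Theorem 7.** *For each $k\ge2$ there are $c,C>0$ such that the following hold whenever $H\ge6$ and $N\ge C\sqrt H$.*

*(i) For every scheme there is a problem, with $|V^{*(k)}|\le1$ and every $TV$ increasing and concave, on which the eventual error from $V_0=0$ is at least $c(\sqrt H\,h)^k$.*

*(ii) There is a linear scheme, using no slopes, for which $ST$ is a contraction on every problem with discount factor $\beta$. If $|V^{*(k)}|\le M$, its eventual error is at most $CM(\sqrt H\,h)^k$.*

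**Proof.** (i) Take $C\ge1$. Let $W(x)=2x-x^2/4$, let $\chi(u)=(1-u^2)_+^{k+1}$, and let $y$ be the midpoint of a cell containing $\frac12$. Put
$$\ell=h\sqrt{H/24},\qquad\tau_0=\frac{\ell^k}{2\max_{j\le k}\|\chi^{(j)}\|},\qquad\tau=\Big(1-\frac3H\Big)\tau_0,$$
and define
$$g(x)=W(x)+\tau_0\,\chi\Big(\frac{x-y}\ell\Big),\qquad f=\min(g,W+\tau).$$
Both $W$ and $g$ are increasing and concave, with $k$th derivatives bounded by $1$. So $f$ is increasing and concave. Also $f(1)=W(1)$, because $y+\ell\le1$.

Every node is at least $h/2$ from $y$, so $g-W\le(1-6/H)\tau_0<\tau$ at the nodes. Thus $f=g$ near the nodes, and $Sf=Sg$. There are two cases.

Suppose first that $(Sg)(y)\ge g(y)-\tau_0/H$. Then $\beta\sup(Sf-W)\ge\beta^2\tau_0\ge\tau$, and clearly $\beta(W(1)-W(0))\ge\tau$. Lemma 5 gives a problem with error at least $\tau/2\ge\tau_0/4$.

Otherwise, consider the problem that always moves to $y$ and pays $g(x)-\beta g(y)$. Here $V^*=g$ and $TV=g+\beta\Delta(y)$, so
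$$\Delta_{n+1}(y)=\beta\Delta_n(y)+(Sg-g)(y).$$
Hence $\Delta_n(y)\to H\,(Sg-g)(y)<-\tau_0$.

(ii) Let $m$ be a positive integer with $(k-1)m\le N$. For each cell, choose $k$ nodes spaced $mh$ apart whose span contains the cell. Let $P$ be the polynomial of degree at most $k-1$ that interpolates $f$ at these nodes. On the cell, define
$$Sf=Lf+(P-LP).$$
On the span, $|P''|\le C'\|f\|/(mh)^2$, where $C'\ge1$ depends only on $k$. Hence $\|S\|\le1+C'/m^2$. Take $m=\lceil\sqrt{2C'H}\rceil$. Then $ST$ is a contraction with modulus $\beta\|S\|\le1-1/(2H)$, so the eventual error is at most $2H\|SV^*-V^*\|$.

Now let $f=V^*$. On the cell, $Sf-f=(P-f)-L(P-f)$. Since $P-f$ has $k$ zeros in the span, Rolle's theorem gives $|(P-f)''|\le M((k-1)mh)^{k-2}$. Therefore
$$2H\|SV^*-V^*\|\le\tfrac14MHh^2((k-1)mh)^{k-2}\le CM(\sqrt H\,h)^k.\qquad■$$

For $k=3$, the scheme in (ii) corrects linear interpolation by a second difference taken over about $\sqrt H$ cells. Lowering the norm of an approximation operator by using more sample points is a classical idea; see Wendland (2005, Chapter 3). Part (i) shows that the resulting loss of accuracy is unavoidable.

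## 4. Shape-Preserving Approximations of the Test Problems

In this section the problem stays fixed as the mesh is refined.

**4.1. Estimated Slopes.** Linear interpolation solves problem (1) with zero eventual error, by (4). Schumaker's spline comes within a factor of six of the Judd–Solnick upper bound $Hh$.

**Theorem 8.** *Let $\beta>12/13$ and $N\ge3$. Apply the Lagrange version of Schumaker's spline, with the Judd–Solnick knots, to problem (1). If $V_0(0)=0$ and $V_0(x)>x$ for some $x$, then*
$$\liminf_n\|V_n-V^*\|\ge Hh/6.$$

**Proof.** By (1), $\Delta_n(0)=0$ for all $n$. Put $e_n=\beta\sup\Delta_{n-1}$. Since $\Delta_n(1)=e_n$, every $e_n$ is positive.

Suppose $\Delta_n(x_i)=e_n$ for all $i\ge m$, where $m\le N-2$. This holds for $n=1$ with $m=\lceil N/3\rceil$. Then $s_i=1$ for $i\ge m+1$, so $\Delta_n$ is constant on $[x_{m+1},1]$. By (1), the supposition holds at step $n+1$ with $m$ replaced by $\lceil(m+1)/3\rceil$. It therefore holds with $m=1$ for all large $n$.

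For such $n$, we have $\delta_0=1+e_n/h$ and $\delta_1=\delta_2=1$. On $[x_1,x_2]$ this gives $b=0$ and, since $c_0\ge c_1$, $a\ge e_n/(2h)$. By Lemma 2(ii),
$$e_{n+1}\ge\Phi(e_n),\qquad\Phi(e)=\beta\big(e+\min\{e/12,\,h/6\}\big).$$
The map $\Phi$ is increasing. Because $\beta>12/13$, it satisfies $\Phi(e)>e$ for $0<e<\beta Hh/6$, and it fixes $\beta Hh/6$. Thus $\liminf_n e_n\ge\beta Hh/6$. Finally, $\sup\Delta_n=e_{n+1}/\beta$. ■

These iterates are eventually increasing. They are not concave on the second cell, so the second-order case of Theorem 4 does not apply.

**4.2. Tangents.** The second factor of $H$ in Theorem 4 can appear in a smooth, strictly concave, deterministic problem.

**Theorem 9.** *Let $N$ be odd. Tangent interpolation applied to problem (2) from $V_0=0$ satisfies*
$$\lim_n\,(V_n-V^*)(0)=(p+q)Hh^2/8.$$
*This approaches $H^2h^2/8$ as $p\uparrow H$, while $|V^{*\prime\prime}|=1$.*

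**Proof.** The nodes nearest to $0$ are $\pm h/2$. Each $V_n$ is even and concave, and equals $m_n-\sigma_nx$ on $[0,h/2]$ for some $\sigma_n\ge0$. The maximizer $y$ at $x=h/2$ is nonnegative, and the envelope theorem gives
$$\sigma_{n+1}=qh/2+p(h/2-\beta y).$$
If $y>0$, the first-order condition gives $p(h/2-\beta y)\ge\sigma_n$. This requires $\sigma_n<ph/2$ and implies $\sigma_{n+1}\ge\sigma_n+qh/2$. If $y=0$, then $\sigma_{n+1}=(p+q)h/2>ph/2$. Hence $y=0$ for all large $n$. From then on,
$$m_{n+1}=(TV_n)(h/2)+\sigma_{n+1}h/2=\beta m_n+(p+q)h^2/8.\qquad■$$

**4.3. Exact Slopes.** Schumaker's Hermite spline represents the value function of problem (3) exactly. We choose $Z$ so that the iteration nevertheless stays away from it on every fine mesh.

**Lemma 10.** *Let $0<\varepsilon\le\frac12$. There is a closed set $Z\subset[0,\frac12]$, consisting of $0$ and intervals with irrational endpoints, with the following property. For every sufficiently small $h$, some component of $Z$ lies in the interior of a cell, has length at least $(1-\varepsilon)h$, and is at distance at least $Hh$ from the rest of $Z$.*

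**Proof.** We first work on the real line, with intervals of length one and mesh sizes in
$$I=[(1-\varepsilon/2)^{-1},(1-\varepsilon)^{-1}]\subset(1,2].$$
Say that a finite set *serves* $h$ if its residues modulo $h$ leave no gap of length $h-1$ or more. This property is open in $h$ and is unchanged by translating the set.

Each $h\in I$ is served by a finite set whose points are at least $2H+1$ apart, since we may add multiples of $h$ to the points. By compactness, finitely many such sets, placed far apart, form one set $A$ with the same separation that serves all of $I$. For each $h\in I$, every translate of $A+[0,1]$ then has a component whose left endpoint lies in $(0,h-1)$ modulo $h$. This component has the three required properties.

Let $\lambda=\min I/\max I<1$. The block $\lambda^j(A+[0,1])$ works for all $h\in\lambda^jI$, and these ranges cover all small $h$. Give the $j$th block an empty margin of length $3H\lambda^j$ on each side. Place the blocks with $j\ge j_0$ one after another so that they accumulate at $0$. For large $j_0$ they fit in $[0,\frac12]$. Shift each block by less than $H\lambda^j$ so that its endpoints are irrational, and add the point $0$. ■

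**Theorem 11.** *Let $\beta\ge\frac12$ and $0<\varepsilon\le\frac1{14}$, and take $Z$ from Lemma 10. Apply the Hermite version of Schumaker's spline, with any knots, to problem (3) from $V_0=0$. For every sufficiently large $N$,*
$$\liminf_n\|V_n-V^*\|\ge\tau:=(1-7\varepsilon)^2\,\frac{\beta H^2h^2}8.$$

**Proof.** The kinks of $\Psi_s$ lie on the boundary of $Z$, so the slopes at the nodes are well defined. Since $V^*(1)-V^*(\frac12)\ge\frac12$,
$$0\le\Psi_s(1)-V^*(1)\le(s-\tfrac12)_+.\tag{7}$$
By (3), $\Delta_{n+1}(1)\ge\beta\Delta_n(1)$, so $\liminf_n\Delta_n(1)\ge0$. It therefore suffices to show that $t_n=t(V_n)\ge\tau$ for all $n$.

Take $h$ so small that Lemma 10 applies, $Hh\le1$, and $Z$ contains a node. Then $\tau\le\frac12$, while $t_0=\frac32$. Assume $t_n\ge\tau$ and put $s=\beta t_n$. Evaluating (3) at a node in $Z$ and using (7) gives $t_{n+1}\ge\min(s,\frac12)$. This settles the case $s\ge\tau$.

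Suppose instead that $\beta\tau\le s<\tau$, and put $r=\sqrt{2s}$. Then
$$\frac h4\le(1-7\varepsilon)\frac{\beta Hh}2\le r\le\frac{Hh}2.\tag{8}$$

Let $J=[\alpha,\alpha']$ be the component given by Lemma 10. The tangent to $V^*$ at $\alpha'+r$ is the increasing line
$$V^*(x)+\tfrac12(x-\alpha'-r)^2.$$
No point of $Z$ lies in $(\alpha',\alpha'+2r)$, so this line majorizes $V^*+s\mathbf 1_Z$. It touches that function at $\alpha'$ and at $\alpha'+r$, so it equals $\Psi_s$ between these points. The same argument applies to the left of $J$. Hence, at distance $w\le r$ from $J$,
$$\Psi_s-V^*=\tfrac12(r-w)^2.$$

The endpoints of the cell containing $J$ are at positive distances $w_0,w_1$ from $J$, with $w_0+w_1\le\varepsilon h<r$. The data of $\Psi_s-V^*$ on this cell have the following properties:

* the average of the two values is at least $s-\varepsilon rh/2$;
* the two slopes are $r-w_0$ and $-(r-w_1)$;
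* the slope of the chord is at most $\varepsilon r$ in absolute value.

The function $V^*$ adds $h/2$ to both $a$ and $b$. Using $h\le4r$, we obtain
$$\min(a,b)\ge h/2+r-\varepsilon h-\varepsilon r\ge h/2+(1-5\varepsilon)r.$$

At the midpoint of the cell, the chord of $V^*$ is $h^2/8$ below $V^*$. By (7), $\Delta_{n+1}(1)=\beta\Delta_n(1)$. Lemma 2(i) therefore gives
$$t_{n+1}\ge s-\frac{\varepsilon rh}2-\frac{h^2}8+\frac h4\Big(\frac h2+(1-5\varepsilon)r\Big)=s+(1-7\varepsilon)\frac{rh}4.$$
By (8), the right side is at least $\beta\tau+\tau/H=\tau$. ■

With the Judd–Solnick knots, all of these iterates are increasing and concave. Their error is at least $(1-7\varepsilon)^2\beta H$ times the bound (4) for linear interpolation. The factor $\beta H$ is $19$ at $\beta=.95$ and $99$ at $\beta=.99$, the two values used by Judd and Solnick. The theorem also shows that, for $\beta>4/5$, the constant $M$ in their bound $MHh^2/2$ cannot be replaced by the curvature of the true value function.

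## 5. Conclusions

Table 1 collects the general rates. Shape preservation guarantees accuracy of the same order as the shape, but at the effective mesh size $h/(1-\beta)$. For $k\ge2$, the best scheme has effective mesh size $h/\sqrt{1-\beta}$. Once $N\ge C\sqrt H$, its version with $k=3$ solves all three test problems with zero eventual error.

These are worst-case statements. The problem in Theorem 11 uses lotteries and a constraint set with structure at every scale. We have not shown that Schumaker's Hermite spline is inaccurate on smooth, strictly concave growth models. Its good performance on those models must come from properties beyond shape preservation and the smoothness of $V^*$.

**Table 1: Order of the worst-case eventual error when $|V^{*(k)}|\le1$, for large $H$ and fine meshes**

| Scheme | Problems | Order | Source |
|---|---|---|---|
| Any scheme preserving shape $k$ | $T$ preserves shape $k$, and $V_0$ has it | at most $(Hh)^k$ | Theorem 4 |
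| Any locally exact scheme | every $TV\in\mathcal K_k$ | at least $(Hh)^k$ | Theorem 6 |
| Any scheme, $k\ge2$ | every $TV\in\mathcal K_2$ | at least $(\sqrt H\,h)^k$ | Theorem 7(i) |
| Corrected linear interpolation, $k\ge2$ | all | at most $(\sqrt H\,h)^k$ | Theorem 7(ii) |
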